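# Optimal-size compact formulation for lot-sizing with constant batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider lot-sizing with constant batches over $n$ periods, with batch size $C$, positive integer demands and no backlogging. Let $m\le\min\{n+1,C\}$ be the number of different remainders of the cumulative demands modulo $C$. Stephan [11] gave a linear program of size $\mathcal O(n^2\min\{n,C\})$ for this problem. We describe the convex hull of its solutions by a linear program of size $\mathcal O(nm)$, and we prove that, on every instance, any linear extended formulation needs at least $nm/60$ inequalities. With arbitrary finite upper bounds on the numbers of batches, we obtain size $\mathcal O(nm+n^{1+\varepsilon})$ for each fixed $\varepsilon>0$. In particular, the worst-case extension complexity of constant-capacity lot-sizing is $\Theta(n^2)$.

**Keywords:** compact formulation, lot-sizing, constant batch size, extension complexity

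An instance of the *lot-sizing problem with constant batches* consists of a batch size $C\in\mathbb N$, positive integer demands $d_1,\dots,d_n$, and costs $h_t,p_t,f_t$ for the stock $s_t$, the production $x_t$ and the number of batches $y_t$:

$$
\begin{aligned}
\text{(LCB)}\quad \min\ &\sum_{t=1}^n(h_ts_t+p_tx_t+f_ty_t)\\
\text{s.t. }\ &s_0=s_n=0,\\
&s_{t-1}+x_t=d_t+s_t,\quad 0\le x_t\le Cy_t,\quad s_t\ge0,\quad y_t\in\mathbb Z_+,\qquad t=1,\dots,n.
\end{aligned}
$$

Let $P$ be the convex hull of the feasible solutions. An *extended formulation* of $P$ is a linear system whose solution set projects onto $P$. Its *size* is its number of variables and constraints. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in such a system. Put

$$D_t:=\sum_{j\le t}d_j,\qquad X_t:=\sum_{j\le t}x_j,\qquad R:=\{D_t\bmod C: 0\le t\le n\},\qquad m:=|R|.$$

We write $[E]$ for the indicator of a statement $E$.

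Pochet and Wolsey [10] solved (LCB) in time $\mathcal O(n^2\min\{n,C\})$ by treating subproblems with equal remainders together. They also gave formulations of size $\mathcal O(n^3)$ for (LCB) and for the constant-capacity problem, in which $y_t\le1$. Van Vyve [12] reached the same size for constant capacity with backlogging. Stephan [11] carried the grouping by remainders over to the linear program and obtained size $\mathcal O(n^2\min\{n,C\})$ for (LCB). To our knowledge, these are the smallest published formulations for general costs.

We save a further factor $n$ (Theorem 1) and show that the result is optimal up to a constant on every instance (Theorem 2). Section 1 treats upper bounds on $y$, which the formulation of [11] does not cover.

We use one classical fact [6, 10]. A *regeneration interval* of a solution is a set of periods $(\alpha,\beta]$, where $\alpha<\beta$ are consecutive times with zero stock. Call a solution *basic* if each regeneration interval has at most one period whose production is not a multiple of $C$. If an interval has two such periods, a small amount can be shifted between them in either direction with $y$ fixed. Hence every solution is a convex combination of basic ones. In a basic solution, $X_t\bmod C\in R$ for all $t$. Lists of remainders also underlie the formulations of [4].

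Our formulation follows only a *working stock* of less than $2C$ units. Partial batches are added to the working stock when they are produced. Full batches are added only when the demand forces it, and their production periods are recorded only in aggregate. Define

$$
S_t:=\{\sigma\in\{0,\dots,2C-1\}:(D_{t-1}+\sigma)\bmod C\in R\},\qquad
\nu_t(\sigma):=\begin{cases}\sigma-d_t,&\sigma\ge d_t,\\(\sigma-d_t)\bmod C,&\sigma<d_t.\end{cases}
$$

Then $|S_t|=2m$, and $\nu_t$ maps $S_t$ into $S_{t+1}$. For $\sigma\in S_t$, the variable $u_{t\sigma}$ indicates that period $t$ starts with working stock $\sigma$ and has no partial batch. The variables $v_{t\sigma}$ and $w_{t\sigma}$ indicate that there is a partial batch and that the working stock is $\sigma$ before it and after it, respectively. The variable $a_t$ counts full batches. Let (F) be the following system, for all applicable $t$ and $\sigma$:

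$$u_{1\sigma}+v_{1\sigma}=[\sigma=0],\qquad u_{t+1,\sigma}+v_{t+1,\sigma}=\sum_{\sigma':\,\nu_t(\sigma')=\sigma}(u_{t\sigma'}+w_{t\sigma'}),\tag{1}$$

$$\sum_{\sigma'\le\sigma}w_{t\sigma'}\le\sum_{\sigma'\le\sigma}v_{t\sigma'}\le\sum_{\sigma'\le\sigma+C}w_{t\sigma'},\tag{2}$$

$$x_t=Ca_t+\sum_\sigma\sigma(w_{t\sigma}-v_{t\sigma}),\qquad y_t\ge a_t+\sum_\sigma v_{t\sigma},\tag{3}$$

$$s_t\ge\sum_\sigma\nu_t(\sigma)(u_{t\sigma}+w_{t\sigma}),\tag{4}$$

$$s_0=s_n=0,\qquad s_{t-1}+x_t=d_t+s_t,\qquad u,v,w,a\ge0.\tag{5}$$

**Theorem 1.** *(F) is an extended formulation of $P$ of size $\mathcal O(nm)$, and hence of size $\mathcal O(n\min\{n,C\})$.*

*Proof.* Take a basic solution. Put $a_t:=\lfloor x_t/C\rfloor$, $\xi_t:=x_t\bmod C$, $c_0:=0$ and $c_t:=\nu_t(c_{t-1}+\xi_t)$. By induction, $0\le c_t\le s_t$ and $c_t\equiv s_t\pmod C$. So the working stock $c_t$ is zero at the start of each regeneration interval. It stays below $C$ until the only partial batch of the interval, and below $2C$ afterwards. Thus $c_{t-1}$ and $c_{t-1}+\xi_t$ belong to $S_t$, and the corresponding indicators satisfy (1)–(5).

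Conversely, take a solution of (F). By (2), the vectors $v_t$ and $w_t$ have equal total mass. Match these masses in increasing order of $\sigma$. Again by (2), mass at $\sigma$ is matched only to mass in $[\sigma,\sigma+C]$.

Together with (1), this defines a random sequence $c_0=0,c_1,\dots,c_n$. In period $t$, the value $c_{t-1}$ is either kept or raised by one batch of size at most $C$. If the result is $\sigma$, then $c_t=\nu_t(\sigma)$, and

$$k_t:=(c_t+d_t-\sigma)/C\in\mathbb Z_+$$

full batches are needed. By (3) and (5),

$$s_t-\mathbb E c_t=C\sum_{j\le t}(a_j-\mathbb Ek_j).$$

By (4), this is nonnegative. For $t=n$ it is zero, and $c_n=0$. Hence there are $\pi_{jt}\ge0$, $j\le t$, with $\sum_t\pi_{jt}=a_j$ and $\sum_j\pi_{jt}=\mathbb Ek_t$.

For each $t$ with $\mathbb Ek_t>0$, choose a period $j$ with probability $\pi_{jt}/\mathbb Ek_t$, independently of the sequence, and produce the $k_t$ full batches there. This is a random feasible solution of (LCB). Its expected production is $x$, and its expected numbers of batches are at most $y$. Since $P$ is closed under increasing $y$, we have $(s,x,y)\in P$. $\square$

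We turn to the lower bound. It uses the rectangle covering method of Yannakakis [13], with a count in the style of [8].

**Lemma 1.** *Let $c_1<\dots<c_q$, and let $T$ be a set of $L$ elements. Suppose that a polyhedron has points indexed by $(i,\tau)$ and valid inequalities indexed by $(k,S)$, where $1\le i,k\le q$, $\tau\in T$ and $S\subseteq T$, with slacks*

$$(c_i-c_k)^+\ \text{ if }\tau\notin S,\qquad (c_k-c_i)^+\ \text{ if }\tau\in S.\tag{6}$$

*Then its extension complexity is at least $(q-1)L$.*

*Proof.* Fix an extended formulation and a preimage of each point. Each $(k,S)$ defines a face of the formulation, obtained by setting some inequalities to equality. To an inequality of the formulation associate the rectangle $\mathcal R\times\mathcal C$, where $\mathcal R$ consists of the points whose preimages have positive slack in it, and $\mathcal C$ of the pairs $(k,S)$ that set it to equality. These rectangles cover exactly the positive entries of (6).

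Mark the $(q-1)L2^{L-1}$ positive entries with $i=k+1$ and $\tau\notin S$. Fix a rectangle. For each $k<q$ that occurs in $\mathcal C$, put $T_k:=\{\tau:(k+1,\tau)\in\mathcal R\}$. If $(k,S)\in\mathcal C$, then (6) forces

$$T_j\subseteq S\ \text{ for } j<k,\qquad T_j\cap S=\emptyset\ \text{ for } j\ge k.$$

So the sets $T_j$ are pairwise disjoint, and $k$ determines $S$ on their union. If the union has $p$ elements, the rectangle contains at most $p2^{L-p}\le2^{L-1}$ marked entries. $\square$

**Theorem 2.** *For every batch size and every vector of positive integer demands, $\operatorname{xc}(P)\ge nm/60$. Hence $\operatorname{xc}(P)=\Theta(nm)$, with absolute constants.*

*Proof.* Since $P$ contains no line, $\operatorname{xc}(P)\ge\dim P\ge n$. So assume $m>60$, which implies $n\ge60$. Put $L:=\lfloor(n-4)/6\rfloor$ and $n':=\lfloor n/2\rfloor\ge3L+2$. We show

$$\operatorname{xc}(P)\ge\min\{L^2,\ L(m-3)/2\}.\tag{7}$$

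This suffices, because $L\ge(n-9)/6$ and $m\le n+1$.

*Case 1: some periods $a,\dots,a+2L$ have total demand at most $C$.* Let $T:=\{a+1,\dots,a+L\}$. For $i=1,\dots,L+1$, put $l_i:=a+L+i-1$ and $c_i:=D_{l_i}$. We use the valid $(l,S)$-inequalities [2]

$$\sum_{t\in S}x_t\le s_{l_k}+\sum_{t\in S}(D_{l_k}-D_{t-1})y_t.$$

In the point $(i,\tau)$, period $a$ produces the demand of $a,\dots,\tau-1$, and period $\tau$ that of $\tau,\dots,l_i$. Every period outside $[a,l_i]$ produces its own demand, and $y_t=\lceil x_t/C\rceil$. The slacks are (6), so $\operatorname{xc}(P)\ge L^2$.

From now on, any $2L+1$ consecutive periods have demand greater than $C$. One of the ranges $n'\le l\le n$ and $1\le l\le n'$ contains periods $l_1,\dots,l_q$ with different remainders $D_{l_j}\bmod C$, where $q\ge(m-1)/2$.

*Case 2: all $l_j\ge n'$.* Let $c_j\in(0,C]$ be congruent to $D_{l_j}$, numbered increasingly. Put $c_0:=0$ and $T:=\{2,\dots,L+1\}$. The mixing inequality [7, 10] states that if $\sigma\ge0$, $Y_j\in\mathbb Z$ and $\sigma+CY_j\ge c_j$ for $j\le k$, then

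$$\sigma\ge\sum_{j=1}^k(c_j-c_{j-1})(1-Y_j).$$

Our inequality $(k,S)$ is obtained by substituting

$$\sigma:=\sum_{t\in T\setminus S}x_t,\qquad Y_j:=\sum_{t\le l_j,\ t\notin T\setminus S}y_t-\frac{D_{l_j}-c_j}{C}.$$

The hypothesis holds because $X_{l_j}\ge D_{l_j}$.

In the point $(i,\tau)$, let $y_\tau=1$ and $x_\tau=c_i$. Install further batches only in period $1$ and after period $n'$, so that their number up to each $t\ge n'$ is $\lceil(D_t-c_i)/C\rceil$. Fill them chronologically with $D_n-c_i$ units. This is feasible, since $D_{n'}-C\ge D_{L+1}$. At this point $\sigma=c_i[\tau\notin S]$ and $Y_j=[j>i]+[\tau\in S]$, so the slacks are (6).

*Case 3: all $l_j\le n'$.* Let $c_j:=(D_{l_j}-D_n)\bmod C$, numbered increasingly. Put $c_0:=0$ and $T:=\{n'+2,\dots,n'+L+1\}$. It suffices to treat the face of $P$ on which $x_t=Cy_t$ for all $t\notin T\cup\{1\}$. Given $k$, put

$$\eta:=\frac{c_k}{C-c_q},\qquad\varphi(\omega):=\min\{\omega,c_k\}+\eta\omega,\qquad\eta_j:=\frac{\varphi(c_j)-\varphi(c_{j-1})}{C}.$$

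Then $\eta_j\ge0$ and $\sum_j\eta_j=\eta$. Our inequality $(k,S)$ is

$$\sum_{t\in T\setminus S}(Cy_t-x_t)+c_k\sum_{t\in S}y_t+\sum_{j=1}^q\eta_j(s_{l_j}+c_j)\ge\varphi(c_q).\tag{8}$$

To see that it is valid, take a solution on the face and let $\omega:=\big(\sum_{t\in T}(Cy_t-x_t)\big)\bmod C$. The first two terms of (8) add up to at least $\min\{\omega,c_k\}$. Moreover $s_{l_j}\equiv\omega-c_j\pmod C$, so

$$s_{l_j}+c_j\ge\omega+C[\omega<c_j].\tag{9}$$

The left side of (8) is therefore at least

$$\varphi(\omega)+\sum_{j:\,c_j>\omega}\big(\varphi(c_j)-\varphi(c_{j-1})\big)\ge\varphi(c_q).$$

In the point $(i,\tau)$, for $1\le t\le n'$ let $X_t$ be the least number that is at least $D_t$ and congruent to $D_{l_i}$. Let $X_t=D_n-C+c_i$ for $n'<t<\tau$, let $X_t=D_n$ for $t\ge\tau$, and put $y_t=\lceil x_t/C\rceil$. This is a feasible solution on the face, since $D_n-C\ge D_{n'+L+1}$. It has $\omega=c_i$ and equality in (9). The first two terms of (8) add up to $c_i$ if $\tau\notin S$, and to $c_k$ otherwise. So the slacks are again (6).

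In Cases 2 and 3, Lemma 1 gives $\operatorname{xc}(P)\ge(q-1)L$. This proves (7). $\square$

## 1 Extensions

We now add bounds $y_t\le b_t$ with $b_t\in\mathbb Z_+$. Let $P^b$ be the convex hull of the remaining solutions, assumed nonempty. The proof of Theorem 1 no longer applies, since it may place many batches in one period.

Instead, we follow the cumulative production modulo $K$ batches, for a constant $K$, and conserve its true value only on average. Counting modulo a constant by a flow is the device used for the parity polytope in [3]. That integer programs behave convexly on suitable residue classes is a theme of [5, 9]. There the modulus depends on the constraint matrix, whereas we need it to be independent of $n$. Our decomposition of intervals is of the kind used for range queries [1]. No result of these papers is needed below.

Fix an integer $H\ge1$ and put

$$W:=\lceil n^{1/H}\rceil,\qquad\Gamma:=H4^H,\qquad K:=16(2\Gamma+1).$$

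From now on all amounts are measured in batches. Write $D_t=\ell_t+r_t$ with $\ell_t\in\mathbb Z$ and $r_t\in[0,1)$, so that $R$ becomes $\{r_0,\dots,r_n\}$. For an integer interval $I$, let $E(I)$ consist of its $K$ smallest and $K$ largest elements. Every $j\in I$ is a convex combination of two elements of $E(I)$ that are congruent to $j$ modulo $K$.

**Segments.** Fix times $u\le v$ and classes $\kappa,\kappa'\in\mathbb Z_K$. For $r\in R$, an *$r$-segment* is an integer vector $(Y_u,\dots,Y_v)$ with

$$0\le Y_t-Y_{t-1}\le b_t,\qquad Y_t+r\ge D_t,\qquad Y_u\equiv\kappa,\quad Y_v\equiv\kappa'\pmod K.$$

It describes production in full batches, with $X_t=Y_t+r$. The second condition means $Y_t\ge\ell_t+[r<r_t]$.

One system will serve all remainders in a set $R'\subseteq R$. It has variables $z_r\ge0$ for $r\in R'$, with sum $z$, and variables $\bar Y_u,\dots,\bar Y_v$. It also has a flow of value $z$ from $(u,\kappa)$ to $(v,\kappa')$ in a network with nodes $(t,c)$, $c\in\mathbb Z_K$. For each $j\in E([0,b_t])$, an arc with *step* $j$ leads from $(t-1,c)$ to $(t,c+j)$. Let $\psi_{tc}$ be the flow through $(t,c)$, and put

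$$\Phi_t(\ell):=\frac1K\Big(\bar Y_t-\ell z-\sum_c((c-\ell)\bmod K)\,\psi_{tc}\Big).$$

We require that $0\le\bar Y_u\le D_nz$, that $\bar Y_t-\bar Y_{t-1}$ be the flow-weighted sum of the steps of period $t$, and that

$$\Phi_t(\ell_t)\ge0,\qquad\Phi_t(\ell_t+1)\ge-\sum_{r\ge r_t}z_r,\qquad t=u,\dots,v.\tag{10}$$

For fixed $K$, this *segment system* has size $\mathcal O(v-u+|R'|)$.

**Lemma 2.** *(i) If $Y$ is an $r$-segment with $r\in R'$ and $Y_u\le D_n$, the system has a solution with $z_r=z=1$ and $\bar Y=Y$.*

*(ii) If all variables of a solution are integer multiples of $K$, then $\bar Y$ is a sum of $z$ segments, of which $z_r$ are $r$-segments for each $r$.*

*Proof.* (i) Follow the classes of $Y$, writing each step as a convex combination of two available steps. Then $\Phi_t(\ell)=\lfloor(Y_t-\ell)/K\rfloor$, which gives (10).

(ii) If $z=0$, then $\bar Y=0$. Otherwise split the flow into $z$ paths, and give them initial values congruent to $\kappa$ with sum $\bar Y_u$. We obtain $z$ integer vectors with sum $\bar Y$ that satisfy the step bounds and the congruences. The number $\Phi_t(\ell)$ is the sum of $\lfloor(Y_t-\ell)/K\rfloor$ over these vectors.

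While two vectors have $Y_t>Y'_t+K$ for some $t$, replace them by $\min\{Y,Y'+K\}$ and $\max\{Y-K,Y'\}$, taken componentwise. This keeps the step bounds. At each time it keeps the sum and the multiset of classes, and hence $\Phi_t$. It lowers the sum of the squares of all entries, so the process ends. Now sort the entries at each time, which also keeps the step bounds. The vectors then form an increasing chain, and their entries at any one time differ by at most $K$.

If some $Y_t<\ell_t$, all entries at time $t$ are below $\ell_t+K$. Then $\Phi_t(\ell_t)<0$, contrary to (10). If some $Y_t=\ell_t$, all entries are at most $\ell_t+K$, and $-\Phi_t(\ell_t+1)$ is the number of entries equal to $\ell_t$. By (10), this number is at most $\sum_{r\ge r_t}z_r$. Assign the remainders, with multiplicities $z_r$, in decreasing order along the chain. Every vector with $Y_t=\ell_t$ then receives some $r\ge r_t$. $\square$

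**Routes.** The *blocks* of level $k=0,\dots,H$ are the nonempty sets $(iW^k,(i+1)W^k]\cap(0,n]$. They form a tree with root $(0,n]$, whose leaves are the periods. We introduce *terminals* $0,\dots,n$ and the following *junctions*, each with a time.

* A block $N=(u,v]$ has junctions $N^-$ and $N^+$, with times $u$ and $v$.
* A period $\tau$ has a *switch*, with time $\tau$.
* Let $N=(u,v]$ have parent $(U,V]$, and let $U\le\alpha<u$. The *approach* from $\alpha$ to $N^-$ passes through junctions $(N^-,k,t_k)$ for $k=1,\dots,H-1$. The time $t_k$ is the minimum of $u$ and the least multiple of $W^k$ greater than $\alpha$.
* For $v<\beta\le V$, the *departure* from $N^+$ to $\beta$ passes through junctions $(N^+,k,t_k)$ for $k=H-1,\dots,1$. The time $t_k$ is the maximum of $v$ and the greatest multiple of $W^k$ less than $\beta$.

Junctions with the same name are identified. An approach junction has a unique successor, and a departure junction has a unique predecessor.

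For $\alpha<\tau\le\beta$, the *route* $(\alpha,\tau,\beta)$ is defined as follows. If $\alpha=\tau-1$, it goes directly from $\alpha$ to the switch $\tau$. Otherwise it takes the approach to the highest block that contains $\tau$ and has left end greater than $\alpha$. It then descends through the junctions $N^-$ of the blocks containing $\tau$, down to the leaf, and enters the switch. If $\beta=\tau$, it continues directly to $\beta$. Otherwise it ascends through the junctions $N^+$, from the leaf to the highest block containing $\tau$ with right end less than $\beta$, and takes the departure to $\beta$.

All junctions on this route have times in $(\alpha,\beta]$. In the union of all routes, every path from one terminal to the next is itself a route.

A *link* is a pair of consecutive elements of a route. It spans the periods between their times, except that a link into the switch $\tau$ ends at time $\tau-1$.

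We count the links for fixed $H$. A block whose parent has length $p$ has $\mathcal O(p/W^k+1)$ approach and departure junctions of index $k$. The link from such a junction towards the block spans at most $\min\{W^{k+1},p\}$ periods. Links at terminals span at most $W$ periods, and the two links between the block and its parent span at most $p$. The sum of $p$ over all blocks is $\mathcal O(nW)$. Hence there are $\mathcal O(n)$ junctions, $\mathcal O(n)$ links between junctions and $\mathcal O(nW)$ links at terminals. The total span is $\mathcal O(nW^2)$.

**The formulation.** Form a network on the terminals and the nodes $(J,\kappa,r)$, where $J$ is a junction, $\kappa\in\mathbb Z_K$ and $r\in R$. A switch has separate entry and exit copies of its nodes. A link $(J,J')$ gives arcs from $(J,\kappa,r)$ to $(J',\kappa',r)$ for all $\kappa,\kappa',r$. If one end of the link is a terminal $\alpha$, that end of the arc is $\alpha$, and only $r=r_\alpha$ is allowed.

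The switch $\tau$ models period $\tau$. Put

$$I_-:=[1,b_\tau],\qquad I_0:=[0,b_\tau],\qquad I_+:=[0,b_\tau-1].$$

For each $\kappa$, each sign $\epsilon$ and each step $j\in E(I_\epsilon)$, a separate subnetwork connects the entry $(\kappa,r)$ to the exit $(\kappa+j,r')$ exactly when $r'-r$ has sign $\epsilon$. It needs only $\mathcal O(m)$ arcs: for $\epsilon\ne0$, use a directed path through the sorted remainders, with entry and exit arcs. A unit of flow through it produces $j+r'-r$ in $j+[\epsilon=+]$ batches. Both quantities are linear in the arc flows.

The system (F$^b$) consists of a unit flow from $0$ to $n$ in this network, together with the following constraints.

1. For each link and each pair $\kappa,\kappa'$, the arc flows are the variables $z_r$ of a segment system. If the link has a terminal $\alpha$ as an end, we add $\bar Y_\alpha=\ell_\alpha z$.
2. At each junction, the final entries of $\bar Y$ in the incoming systems have the same sum as the initial entries in the outgoing systems. At a switch, the flow-weighted sum of its steps is added to the incoming side.
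3. The production $x_t$ is the sum of $\bar Y_t-\bar Y_{t-1}$ over all systems spanning period $t$, plus the production of switch $t$. The variable $y_t$ is at least the same sum plus the number of batches of switch $t$, and at most $b_t$. Finally, $s_t=X_t-D_t$.

**Theorem 3.** *For every fixed $H\ge1$ and all $b\in\mathbb Z_+^n$ with $P^b\neq\emptyset$, (F$^b$) is an extended formulation of $P^b$ of size $\mathcal O(nm+n^{1+2/H})$. The constant depends only on $H$.*

*Proof.* The size is $\mathcal O(nm+nW^2)$ by the count above. To represent a basic solution, send each regeneration interval along its route, with $\tau$ its fractional period, or any of its periods if there is none. Then apply Lemma 2(i), and split the step of each switch between two available steps. So the projection contains $P^b$.

For the converse, fix a rational objective and eliminate $s$ to write it as $\sum_t(e_tx_t+f_ty_t)$. If $f_t<0$, then $y_t=b_t$ is optimal both in $P^b$ and in (F$^b$), and we may replace $f_t$ by zero. So assume $f\ge0$, and let OPT be the minimum over $P^b$. We must show that the minimum over (F$^b$) is at least OPT.

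Multiply a rational optimal solution by a positive integer $\Lambda$ that makes all variables multiples of $K$. Split the flow into $\Lambda$ paths, and attach to their link arcs the segments given by Lemma 2(ii). A segment at a terminal $\alpha$ has $Y_\alpha=\ell_\alpha$, by constraint 1 and $Y_\alpha\ge\ell_\alpha$.

Consecutive segments of a path need not fit together. Define the *jump* $\zeta_J$ as the first entry of the segment after $J$ minus the last entry of the segment before $J$, less the step if $J$ is a switch. Each path thus gives amounts $x_t\in[0,b_t]$ and jumps $\zeta_J\in K\mathbb Z$ such that

$$X_t+\sum_{J\text{ of time}\le t}\zeta_J\ge D_t,\quad\text{with equality at the terminals of the path.}\tag{11}$$

We will find prices $\lambda_J$, common to all paths, such that every path satisfies

$$\sum_t(e_tx_t+f_t\lceil x_t\rceil)+\sum_J\lambda_J\zeta_J\ge\mathrm{OPT}.\tag{12}$$

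By constraint 2, the jumps at each junction add up to zero over the paths. So averaging (12) completes the proof.

*Step 1: slots and prices.* Split period $t$ into $b_t$ *slots*. A slot $i$ holds an amount $x_i\in[0,1]$ at cost $e_ix_i+f_i\lceil x_i\rceil$, with the coefficients of its period. Put $g_i:=e_i+f_i$. The amounts of a path can be placed in slots at the same cost. We use two operations on a set $T$ of slots.

* *Adding.* If $\sum_T(1-x_i)\ge1$, the amounts in $T$ can be increased by a total of $1$ at cost at most $\max_Tg_i$. Fill an empty slot if there is one. Otherwise no fixed cost arises, and $e_i\le g_i$.
* *Removing.* If $\sum_Tx_i\ge1$, the amounts in $T$ can be decreased by a total of $1$, saving at least $\min_Tg_i$. Empty a nonempty slot $i$ with least $e_i$, and take the rest from the others. This saves at least $f_i+e_i$.

Let $x^*$ minimize $\sum_ig_ix_i$ over all feasible slot amounts, and let $s^*$ be its stock. Call period $t\ge1$ *critical* if $s^*_t<2$. Cut the horizon after each critical period, and call the parts *regions*, ordered by time. By linear programming duality there are numbers $\mu_\rho$, nonincreasing in the region $\rho$, that drop only after periods with $s^*_t=0$, and such that every slot $i$ of region $\rho$ satisfies

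$$x_i^*>0\Rightarrow g_i\le\mu_\rho,\qquad x_i^*<1\Rightarrow g_i\ge\mu_\rho.\tag{13}$$

Let $A_\rho$ be the least number $a$ such that the slots in regions up to $\rho$ with $g_i\le a$ have $\sum(1-x_i^*)\ge2$. Let $B_\rho$ be the greatest number $a$ such that the slots in regions from $\rho$ on with $g_i\ge a$ have $\sum x_i^*\ge2$. If there is no such number, put $A_\rho:=M$ or $B_\rho:=-M$, respectively, where $M$ is sufficiently large for the instance and the objective.

Both sequences are nonincreasing, and (13) gives $B_\rho\le\mu_\rho\le A_\rho$. For $|\theta|\le\Gamma+\frac12$, define

$$\lambda(\rho,\theta):=\frac{A_\rho+B_\rho}2-\theta\,\frac{A_\rho-B_\rho}{2\Gamma+1}.$$

This is a convex combination of $A_\rho$ and $B_\rho$, and it is nonincreasing in both arguments.

*Step 2: stages.* A junction belongs to the region of its time. For this step, time $0$ counts as a region of its own. We give each junction an integer *stage* $\theta(J)\in[-\Gamma,\Gamma]$ with two properties.

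* **(S1)** Consecutive junctions of a route have equal stages if they lie in the same region. Otherwise the stage increases strictly.
* **(S2)** Suppose that one route ends where another begins. If the last junction $J$ of the former and the first junction $J'$ of the latter lie in the same region, then $\theta(J)\ge\theta(J')$.

The junctions $N^-$ and $N^+$ of the root receive $0$ and $4^H$. Let $N'$ be a child of $N$. A junction $N'^{\pm}$ in the region of $N^-$ or of $N^+$ receives the stage of that junction. Otherwise it receives a point of the interval $[\theta(N^-),\theta(N^+)]$. This is the midpoint if $N'^-$ and $N'^+$ share a region. If they do not, it is the point at fraction $\frac14$ for $N'^-$ and at fraction $\frac34$ for $N'^+$.

By induction, the stages at level $k$ are multiples of $4^k$, and

$$\theta(N^-)\le\theta(N'^-)\le\theta(N'^+)\le\theta(N^+),$$

where each inequality is an equation exactly when its two junctions share a region.

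A switch receives the stage of $N^+$ for its leaf $N$. An approach junction receives the stage of its successor, reduced by $4^H$ if their regions differ. A departure junction receives the stage of its predecessor, increased by $4^H$ if their regions differ. This gives (S1).

For (S2), let $N_1$ be the block from which the first route departs, and $N_2$ the block that the second route approaches. If $J$ or $J'$ is a switch, take its leaf instead. If $J'$ is a switch, the time of $N_2^-$ lies between those of $J$ and $J'$, so $N_2^-$ has the region and the stage of $J'$. In all cases,

$$\theta(J)\ge\theta(N_1^+)\ge0,\qquad\theta(J')\le\theta(N_2^-)\le4^H.$$

If $N_1^+$ is not in the region of $J$, then $\theta(J)\ge4^H$. If $N_2^-$ is not in that region, then $\theta(J')\le0$. Either way (S2) follows.

Otherwise all four junctions share a region, and we need $\theta(N_1^+)\ge\theta(N_2^-)$. Replace $N_1$ and $N_2$ by the children of their lowest common ancestor that contain them. The two times move towards each other, so their region and their stages do not change. The two stages are now equal, or the first is at least the midpoint of the parent's interval and the second is at most that midpoint. This proves (S2).

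For a junction $J$ in region $\rho$, we set $\lambda_J:=\lambda(\rho,\theta(J))$.

*Step 3: making the jumps small.* Fix a path. A *cell* is a maximal run of consecutive junctions of the path with equal region and stage. Move the total jump of each cell to its first junction. This changes neither the left side of (12) nor that of (11) at a critical period. Call positive jumps *purchases* and negative jumps *sales*.

List the slots and the jumps of the cells chronologically, each jump after the slots of its period. Call these *events*. A slot contributes $x_i-x_i^*$, and a jump contributes its value. At any position in the list, let $Z$ be the sum of the contributions so far. The configuration is *admissible*, by which we mean that $Z=0$ at the end and $Z\ge-s_t^*$ after each critical period $t$.

If the stage does not increase from one cell to the next, then by (S1) a terminal separates the two cells. There (11) gives $Z\le0$. Consecutive cells in one region are also separated by a terminal, so (S2) applies to them. We obtain:

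* **(C1)** If $Z>0$ at all positions between the jumps of two cells, the later cell has the greater stage.
* **(C2)** Of two cells in one region, the later has the smaller stage.

Reprice each purchase of region $\rho$ and stage $\theta$ at $\lambda(\rho,\theta+\frac12)$, and each such sale at $\lambda(\rho,\theta-\frac12)$. A nonzero jump has absolute value at least $K$. So its repricing lowers the left side of (12) by at least

$$\frac{K(A_\rho-B_\rho)}{2(2\Gamma+1)}=8(A_\rho-B_\rho).\tag{14}$$

Suppose that a jump in region $\rho$ has absolute value at least $9$. Of the two values of $Z$ next to it, either the higher is at least $4$ or the lower is at most $-5$. Walk away from the jump on that side until, for the first time, $Z<1$ in the first case or $Z>-2$ in the second. In the second case the walk stays in region $\rho$, because $Z>-2$ at the ends of regions. The events crossed contribute less than $-3$ in total if our jump is a purchase, and more than $3$ if it is a sale.

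If a jump of the opposite sign is crossed, reduce both jumps by one unit in absolute value. By (C1) in the first case and (C2) in the second, the purchase has the smaller stage. Its region is also no later than that of the sale. So its price is at least the price of the sale, and the cost does not increase.

Otherwise the slots crossed already contribute less than $-3$, or more than $3$, respectively. For a purchase, they lie in regions from $\rho$ on. Those with $g_i>B_\rho$ have $\sum x_i^*<2$, so the others have $\sum(1-x_i)>1$. Add one unit to the latter, at cost at most $B_\rho$, and reduce the purchase by one. For a sale, the slots lie in regions up to $\rho$. Those with $g_i<A_\rho$ have $\sum(1-x_i^*)<2$, so the others have $\sum x_i>1$. Remove one unit from the latter, saving at least $A_\rho$, and reduce the sale by one. Again the cost does not increase.

Each move changes $Z$ only along the walk, by at most $1$ and towards zero, at positions with $Z\ge1$ or $Z\le-2$. So admissibility and (C1) persist. After finitely many moves, all jumps have absolute value at most $8$.

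Now reprice the purchases at $A_\rho$ and the sales at $B_\rho$. The increase is covered by (14). It remains to show that the resulting cost is at least OPT.

*Step 4: removing the jumps.* Consider all admissible configurations with slot amounts in $\frac1C\mathbb Z$ and integer jumps of absolute value at most $8$ at the present positions. Price purchases at $A_\rho$ and sales at $B_\rho$. This finite family contains our configuration. Choose a member that minimizes first the cost, then $\sum|\zeta|$, and then the sum of $|Z|$ over all positions. If it buys at price $M$ or sells at price $-M$, its cost exceeds OPT by the choice of $M$, and we are done. So assume that it does neither.

We claim that $|Z|<2$ everywhere. Suppose that $Z\ge2$ after an event of region $\rho$. Walk backwards and forwards from there to the nearest positions with $Z<1$. The earlier stretch contains a purchase, or its slots with $x_i>x_i^*$ hold more than one unit. By (13), we can take one unit out of this stretch and save at least $\mu_\rho$. The later stretch contains a sale, or its slots with $x_i<x_i^*$ have room for more than one unit. So we can put one unit into it at cost at most $\mu_\rho$. This does not increase $\sum|\zeta|$ and lowers $\sum|Z|$, a contradiction.

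If $Z\le-2$ somewhere, walk to the nearest positions with $Z>-1$. By admissibility, no period with $s_t^*=0$ ends strictly between them. So $\mu$ is constant on both stretches, and the reverse exchange gives the same contradiction. This proves the claim.

Suppose next that there is a purchase in region $\rho$. Let $I$ be the run of regions $\rho'\le\rho$ with $\mu_{\rho'}\le A_\rho$. At the start of $I$ we have $s^*=0$, and so $Z\ge0$. Moving a unit to an earlier region, or within a region, preserves admissibility. A sale in $I$ has price at most $A_\rho$ and could be cancelled against the purchase. So $I$ contains no sale.

Let $T$ be the set of slots in $I$ with $g_i\le A_\rho$. By (13) and the definition of $A_\rho$, we have $\sum_T(1-x_i^*)\ge2$, and $x_i^*=0$ for the other slots of $I$. Also $\sum_T(1-x_i)<1$, since otherwise $T$ could replace one purchased unit. So $T$ contributes more than $1$, the purchase contributes at least $1$, and all other events of $I$ contribute nonnegative amounts. Hence $Z>2$ at the end of $\rho$, contrary to the claim. There are therefore no purchases.

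Suppose finally that there is a sale in region $\rho$. Let $I$ be the run of regions $\rho'\ge\rho$ with $\mu_{\rho'}\ge B_\rho$. At its end $s^*=0$, and so $Z\ge0$. Let $T$ be the set of slots in $I$ with $g_i\ge B_\rho$. Then $\sum_Tx_i^*\ge2$, and $x_i^*=1$ for the other slots of $I$. Also $\sum_Tx_i<1$, since otherwise we could remove one unit from $T$ and sell one unit less. So $I$ contributes less than $-2$, and $Z>2$ at the start of $\rho$. This again contradicts the claim.

The chosen configuration thus has no jumps. Its stock $s_t^*+Z$ is nonnegative at critical periods by admissibility, and at the other periods because $Z>-2$. It is a feasible solution, so its cost is at least OPT. This proves (12). $\square$

**Corollary 1.** *For all $b\in\mathbb Z_+^n$, $\operatorname{xc}(P^b)=\mathcal O(n^2)$. For constant-capacity lot-sizing, where $b_t=1$ for all $t$, the worst-case extension complexity is $\Theta(n^2)$.*

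*Proof.* Take $H=2$ in Theorem 3. For unit demands and batch size $C\ge n$, the points in Case 1 of Theorem 2 satisfy $y_t\le1$. So Lemma 1 gives $\operatorname{xc}(P^b)\ge L^2$. $\square$

If every $b_t$ is large enough to produce the whole demand in period $t$, all points in the proof of Theorem 2 lie in $P^b$. So the term $nm$ in Theorem 3 cannot be improved in general. We do not know whether the term $n^{1+2/H}$ can be removed. The constants in (F$^b$) are large, unlike those in (F), which has $6nm+\mathcal O(n)$ variables. We have not treated backlogging.

## References

[1] Alon, N. and B. Schieber, *Optimal preprocessing for answering on-line product queries*, Technical Report 71/87, Tel Aviv University (1987).

[2] Barany, I., T. J. Van Roy and L. A. Wolsey, *Uncapacitated lot-sizing: The convex hull of solutions*, Math. Program. Study **22** (1984), pp. 32–43.

[3] Carr, R. D. and G. Konjevod, *Polyhedral combinatorics*, in Greenberg, H. J. (ed.): Tutorials on Emerging Methodologies and Applications in Operations Research, Springer (2005).

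[4] Conforti, M., M. Di Summa, F. Eisenbrand and L. A. Wolsey, *Network formulations of mixed-integer programs*, Math. Oper. Res. **34** (2009), pp. 194–209.

[5] Eisenbrand, F. and T. Rothvoss, *A parameterized linear formulation of the integer hull*, arXiv:2501.02347 (2025).

[6] Florian, M. and M. Klein, *Deterministic production planning with concave costs and capacity constraints*, Management Sci. **18** (1971), pp. 12–20.

[7] Günlük, O. and Y. Pochet, *Mixing mixed-integer inequalities*, Math. Program. **90** (2001), pp. 429–457.

[8] Kaibel, V. and S. Weltge, *A short proof that the extension complexity of the correlation polytope grows exponentially*, Discrete Comput. Geom. **53** (2015), pp. 397–401.

[9] Ligthart, K., *Value functions of separable convex integer programs are periodically convex*, arXiv:2606.30330 (2026).

[10] Pochet, Y. and L. A. Wolsey, *Lot-sizing with constant batches: Formulation and valid inequalities*, Math. Oper. Res. **18** (1993), pp. 767–785.

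[11] Stephan, R., *Smaller compact formulation for lot-sizing with constant batches*, preprint, Zuse Institute Berlin.

[12] Van Vyve, M., *Linear-programming extended formulations for the single-item lot-sizing problem with backlogging and constant capacity*, Math. Program. **108** (2006), pp. 53–77.

[13] Yannakakis, M., *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), pp. 441–466.
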